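\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.54cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cb}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\sign}{\operatorname{sign}}
\allowdisplaybreaks

\title{A Sharp Robustness Threshold for Online Duality-Driven Optimization with Nonseparable Stage Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Duality-Driven Optimization (ODDO) takes sequential decisions on the basis of predicted Lagrange multipliers. Schoot Uiterkamp, Gerards, and Hurink proved a robustness bound for it on submodular base polyhedra with one variable per stage, and suggested that the bound may extend to multi-dimensional stages with nonseparable costs. We determine how far it does, for twice continuously differentiable stage costs with Hessians between $\alpha I$ and $\beta I$. The answer is governed by a number $\gamma$ that measures the diagonal dominance of the \emph{inverse} Hessians. The original bound extends only if $\gamma=0$. In the worst case over base polyhedra and linear cost terms, ODDO amplifies the error of the Lagrangian solution by a factor that tends to exactly $2/(1-\gamma)$ if $\gamma<1$, grows linearly in the number of stages $T$ if $\gamma=1$, and grows exponentially if $\gamma>1$. Over all such costs with $d$ variables per stage, the transition is at $\beta/\alpha=(\sqrt d+1)/(\sqrt d-1)$. Above this value, no rule that updates the multipliers from past observations avoids exponential growth. We also give a battery scheduling instance in which an error of $\varepsilon$ in one multiplier causes regret at least $T-5\ln(1/\varepsilon)$. The lower bounds concern price-driven decisions: a coordinatewise variant of ODDO always has factor at most $2$.
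\end{abstract}

\section{Introduction}

\subsection{Scheduling with predicted prices}

A battery in a micro-grid has to be operated before the load of the coming hours is known. In the ODDO-framework of Schoot Uiterkamp, Gerards, and Hurink \cite{ODDO}, one predicts the optimal Lagrange multipliers of the scheduling problem and uses them as prices. Each stage then minimizes its own price-adjusted cost over the decisions that leave the remaining problem feasible. Exact multipliers give the offline optimum, so the value of the method depends on what happens to prediction errors.

The main theorem of \cite{ODDO} answers this for submodular constraints, increasing costs, under-predicted multipliers, and one variable per stage. Its bound is a sum of terms, each of which depends only on the predicted and optimal price of a single stage. In this sense errors do not compound over time.

Many applications have several interacting variables per stage. Examples are the quarter-hours of an hourly commitment, coupled by a ramping penalty, and several devices behind one transformer. At the end of \cite[Section 3.2]{ODDO}, the authors suggest that their theorem may extend to multi-dimensional stages and nonseparable objectives, as long as the constraints stay submodular. This article examines that suggestion.

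\subsection{Existing results on predicted multipliers}

Apart from \cite{ODDO}, the closest results come from online algorithms with predictions. An et al.\ \cite{An} obtain matching upper and lower bounds for resource allocation with predicted shadow prices, building on the dual mirror descent of Balseiro et al.\ \cite{Balseiro}. Their constraints are budgets, and doing nothing is always feasible. Coester et al.\ \cite{Coester} use dual predictions for laminar set cover and metrical task systems. For task systems they obtain an additive error bound, with a prediction that consists of an entire cost-to-go function for each stage. In control, Lin et al.\ \cite{Lin} derive regret bounds for model predictive control from perturbation bounds that decay over time. None of these works covers the extension suggested in \cite{ODDO}, and we know of no earlier upper or lower bound for it.

Several of our ingredients are classical. The effect of rationing one good on the demand for the others goes back to Tobin and Houthakker \cite{Tobin}. Dominant diagonals are a standard sufficient condition for the stability of price adjustment \cite{McKenzie}. Our use of random signs against adaptive rules is in the spirit of the uncertainty threshold principle of Athans et al.\ \cite{Athans}.

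\subsection{Our contribution}

When feasibility forces one variable of a stage away from its preferred value, a nonseparable cost makes the other variables react. Later stages have to make up for that reaction. We measure its size by the \emph{spillover ratio} $\gamma$ (Definition~\ref{def_gamma}). For twice continuously differentiable stage costs with Hessians between $\alpha I$ and $\beta I$, and in the worst case over base polyhedra and linear cost terms, we prove the following.

\begin{enumerate}
\item For every family of stage costs, ODDO has an error amplification that is bounded independently of the horizon if and only if $\gamma<1$. The best constant is then exactly $2/(1-\gamma)$. The amplification is linear in the horizon if $\gamma=1$ and exponential if $\gamma>1$ (Theorem~\ref{th_family}).
\item If only $\alpha$, $\beta$, and the stage dimension $d$ are prescribed, we find the exact worst-case error up to any stage before the last. It grows exponentially precisely when $\beta/\alpha>(\sqrt d+1)/(\sqrt d-1)$, which is $3$ for $d=4$. Updating the multipliers from past observations, in any way, gains at most a factor $1+1/\sqrt d$ (Theorem~\ref{th_cond}).
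\item The bound of \cite{ODDO} itself extends to multi-dimensional separable stages. For every nonseparable cost it fails by an arbitrarily large factor, already with four stages (Theorem~\ref{th_orig}).
\end{enumerate}

Section~\ref{sec_frame} fixes the model and exhibits the instability on a single battery. Section~\ref{sec_rob} contains the three theorems, and Section~\ref{sec_eval} evaluates the criterion for two cost structures from energy management. Section~\ref{sec_disc} gives a remedy and discusses the scope of the results, and Section~\ref{sec_concl} concludes.

\section{ODDO with multi-dimensional stages}
\label{sec_frame}

\subsection{Problem formulation}

Fix $d\ge2$ and $0<\alpha\le\beta$. A function on $\R^n$ with $n\le d$ is \emph{admissible} if it is twice continuously differentiable and all its Hessians have their eigenvalues in $[\alpha,\beta]$.

The index set $\N$ is partitioned into stages $\N^1,\dots,\N^T$, and $(t,i)$ denotes index $i$ of stage $t$. For $x\in\R^\N$ we write $x^t$ for its restriction to $\N^t$ and $x(X):=\sum_{i\in X}x_i$. A submodular function $r:2^\N\to\R$ with $r(\emptyset)=0$ defines the base polyhedron
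\[
\B:=\{x\in\R^\N \mid x(X)\le r(X)\text{ for all }X\subseteq\N,\ x(\N)=r(\N)\}.
\]
A set $X$ is \emph{tight} at $x\in\B$ if $x(X)=r(X)$. Tight sets are closed under union and intersection \cite[Lemma 1]{ODDO}. The feasible set of a battery is a base polyhedron \cite[Section 4.1]{ODDO}. So is every nonempty set obtained from a compact box by prescribing the sums over the cells of a partition \cite{Fujishige}.

The problem is to minimize $f(x):=\sum_t f^t(x^t)$ over $\B$, where each $f^t$ is admissible. The set $\B$ is known in advance, and $f^t$ is revealed just before $x^t$ must be chosen. We denote the offline optimum by $x^*$ and put $\Reg(x):=f(x)-f(x^*)$.

\subsection{Lagrangian solutions and the online solution}

Let $\Cb=\prod_t\Cb^t$ be the smallest box containing $\B$. We call the costs \emph{increasing} if their partial derivatives are positive on $\Cb$. As in \cite{ODDO}, the box is kept and all other constraints are dualized. Multipliers $\mu_X\ge0$ for $1<|X|<|\N|$ and $\lambda\in\R$ give the \emph{prices}
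\[
\nu_i:=-\lambda-\sum_{X\ni i}\mu_X .
\]
If $|\N|\ge3$, every vector $\nu$ arises in this way, using the sets $\N\setminus\{i\}$. The \emph{Lagrangian solution} $x(\nu)$ minimizes $f(x)-\langle\nu,x\rangle$ over $\Cb$. Multipliers are \emph{optimal} if their prices $\nu^*$ satisfy $x(\nu^*)=x^*$ and $\mu^*_X>0$ only for sets that are tight at $x^*$.

Given predicted prices $\hat\nu$, put $L^t(z):=f^t(z)-\langle\hat\nu^t,z\rangle$. ODDO chooses
\[
\hat x^t:=\arg\min_{z\in\Q^t}L^t(z),\qquad
\Q^t:=\{x^t\mid x\in\B,\ x^s=\hat x^s\text{ for all }s<t\}.
\]
We write $y:=x(\hat\nu)$ and measure the prediction error by
\[
E:=\|y-x^*\|_1\qquad\text{or}\qquad \eta:=\frac{\sqrt d}{\alpha}\sum_t\|\hat\nu^t-\nu^{*t}\|_2 .
\]
Suppose that $z$ and $z'$ minimize $f^t-\langle\nu,\cdot\rangle$ and $f^t-\langle\nu',\cdot\rangle$ over the same convex set. Adding the two optimality conditions gives $\alpha\|z-z'\|_2\le\|\nu-\nu'\|_2$, so
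\begin{equation}
\|z-z'\|_1\le\frac{\sqrt d}{\alpha}\|\nu-\nu'\|_2 .
\label{eq_lip}
\end{equation}
In particular $E\le\eta$. Let $\Lambda:=\max\{\partial_if(z)-\partial_jf(z)\mid z\in\Cb,\ i,j\in\N\}$ be the spread of the marginal costs. For $x\in\B$, the entries of $x-x^*$ sum to zero, and therefore
\begin{equation}
\frac\alpha2\|x-x^*\|_2^2\le\Reg(x)\le\langle\nabla f(x),x-x^*\rangle\le\frac\Lambda2\|x-x^*\|_1 .
\label{eq_reg}
\end{equation}

An \emph{under-prediction} satisfies $(\hat\mu,\hat\lambda)\le(\mu^*,\lambda^*)$, which implies $\hat\nu\ge\nu^*$. Define
\[
U:=f(y)-f(x^*),\qquad
\tilde U:=\sum_t\Big[f^t\big((\nabla f^t)^{-1}(\hat\nu^t)\big)-f^t\big((\nabla f^t)^{-1}(\nu^{*t})\big)\Big].
\]
For scalar stages, increasing costs, and under-predictions, \cite[Theorem 1]{ODDO} states that $\Reg(\hat x)\le\tilde U$. Its proof passes through $\hat x\le y$ and $\Reg(\hat x)\le U$.

\subsection{An illustrative example}
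\label{sec_toy}

Consider a battery of capacity $1$ that starts and ends empty. There is an odd number $T\ge3$ of stages with four slots each, and $\B$ consists of the vectors with total $0$ whose prefix sums lie in $[0,1]$. Let $H$ be the symmetric $4\times4$ matrix with
\[
z^\top Hz=\sum_{i=1}^4z_i^2+3\sum_{i=1}^3(z_{i+1}-z_i)^2 .
\]
Then $H\one=\one$ and $H(97,57,36,27)^\top=217e_1$.

Let $x^{*1}=0$. For $t\ge2$, let $x^{*t}=e_1$ if $t$ is even and $x^{*t}=-e_1$ if $t$ is odd. Thus the battery is full during even stages and empty during odd stages. The predicted price $\hat\nu$ is $30$ in even stages and $31$ in odd stages. It arises from a suitable $\lambda$ and a multiplier $1$ for the capacity constraint that is tight at the end of each stage $t<T$. The true multipliers are the same, except that the upper capacity constraint after the fifth slot has multiplier $\varepsilon$ instead of $0$. Hence $\nu^*=\hat\nu-\varepsilon$ on the first five slots and $\nu^*=\hat\nu$ elsewhere. The costs are
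\[
f^t(z):=\tfrac12(z-x^{*t})^\top H(z-x^{*t})+\langle\nu^{*t},z\rangle ,
\]
so $x^*$ and these true multipliers are optimal.

Up to a constant, $f^t(z)$ equals $\frac12(z+\ell^t)^\top H(z+\ell^t)$ for the load $\ell^t=H^{-1}\nu^{*t}-x^{*t}$. This is the battery problem of \cite{ODDO} with a ramping penalty inside each stage. The costs are increasing for $\varepsilon\le1$, because every partial derivative on $\Cb\subseteq[-1,1]^\N$ is at least $30-\varepsilon-13\cdot2$.

\begin{proposition}
For $0<\varepsilon\le1/5$, this instance satisfies $\tilde U\le154\,\varepsilon$ and $\Reg(\hat x)\ge T-5\ln(1/\varepsilon)$.
\label{prop_battery}
\end{proposition}

\begin{proof}
Only the first two stages contribute to $\tilde U$. Their contributions are $124\varepsilon-2\varepsilon^2$ and $30\varepsilon-\frac12\varepsilon^2(H^{-1})_{11}$.

Let $\xi_t$ be the absolute difference between the states of charge of $\hat x$ and $x^*$ at the end of stage $t$, and let $g:=120/97$. We claim that
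\[
\xi_t=\min(1,4\varepsilon g^{t-1}),\qquad 1\le t<T .
\]
In the first stage $\hat x^1=\varepsilon\one$, so $\xi_1=4\varepsilon$. Exchanging the roles of full and empty maps odd stages to even ones, so it suffices to treat an even stage $t$. It starts with charge $\xi:=\xi_{t-1}$. The vector $w:=\hat x^t-e_1$ minimizes $\frac12w^\top Hw$, with an extra term $-\varepsilon w_1$ if $t=2$, subject to
\[
0\le1+\xi+w_1+\dots+w_i\le1,\qquad i=1,\dots,4 .
\]
The vector $\bar w:=-\frac{\xi}{97}(97,57,36,27)^\top$ is optimal under the single constraint $w_1\le-\xi$, and it satisfies all four upper bounds. If $g\xi\le1$, which includes the case $t=2$, it also satisfies the lower bounds. Then $w=\bar w$ and $\xi_t=g\xi$.

If $g\xi>1$, then $\bar w$ is infeasible, so some lower bound is active at $w$. Let $i$ be the last slot after which the battery is empty, and suppose that $i<4$. Then $w_i\le0<w_{i+1}$. For an index $j$ that maximizes $w_j$ over $j>i$, we get $(Hw)_j\ge w_j>0$. Decreasing $w_j$ slightly is feasible and lowers the objective, a contradiction. Hence $i=4$ and $\xi_t=1$, which proves the claim.

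By convexity, $\Reg(\hat x)\ge\langle\nu^*,\hat x-x^*\rangle=\sum_X\mu^*_X(r(X)-\hat x(X))\ge\sum_{t<T}\xi_t$. Since $\ln g>1/5$, at most $1+5\ln(1/(4\varepsilon))$ of these $T-1$ terms are smaller than $1$. The bound follows because $5\ln4>2$.
\end{proof}

Thus, after $O(\log(1/\varepsilon))$ stages, ODDO ends every cheap stage with an empty battery and every expensive stage before the last with a full one. This happens although all its prices from stage $3$ onward are exact.

\section{Robustness of ODDO for nonseparable costs}
\label{sec_rob}

\subsection{The spillover ratio}

Suppose that variable $i$ of a stage is pushed away from an unconstrained minimizer while the other variables re-optimize. To first order, variable $j$ moves $G_{ji}/G_{ii}$ times as far, where $G$ is the inverse Hessian. This motivates the following definition.

\begin{definition}
Let $\F$ be a nonempty family of admissible functions. Its \emph{spillover ratio} is
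\[
\gamma:=\sup\Big\{\frac{1}{G_{ii}}\sum_{j\ne i}|G_{ji}|\ \Big|\ G=(\nabla^2\varphi(a))^{-1}\Big\},
\]
where the supremum is over all $\varphi\in\F$, all points $a$, and all indices $i$. An \emph{instance over $\F$} has an arbitrary base polyhedron, and each of its stage costs is a member of $\F$ plus an arbitrary affine function.
\label{def_gamma}
\end{definition}

We have $\gamma=0$ exactly when all members of $\F$ are separable. The affine terms play the role of the uncertain load. Let $A_T$ and $R_T$ be the smallest constants such that
\[
\|\hat x-x^*\|_1\le A_T\,E\qquad\text{and}\qquad\Reg(\hat x)\le R_T\,\frac\Lambda2\,E
\]
hold for all instances over $\F$ with $T$ stages and all predictions. Finally, put
\[
\kappa:=\frac\beta\alpha,\qquad\tau:=\frac{\kappa-1}{2\sqrt\kappa},\qquad\rho:=\tau\sqrt{d-1},\qquad
\Gamma_t:=1+(1+\rho)\sum_{s=0}^{t-2}\rho^s .
\]

\begin{theorem}
For every family $\F$ of admissible functions and every $T\ge3$,
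\[
\sum_{s=0}^{T-2}\Big(\frac{1+\gamma}2\Big)^s\ \le\ R_T\ \le\ A_T\ \le\
\begin{cases}
2/(1-\gamma)&\text{if }\gamma<1,\\
1+(1+\rho)T&\text{if }\gamma=1,\\
\Gamma_{T+1}&\text{if }\gamma>1.
\end{cases}
\]
Hence, for fixed $\F$, both $A_T$ and $R_T$ converge to $2/(1-\gamma)$ if $\gamma<1$, are $\Theta(T)$ if $\gamma=1$, and are $2^{\Theta(T)}$ if $\gamma>1$. The lower bound already holds for increasing costs and under-predictions in which only one multiplier is wrong.
\label{th_family}
\end{theorem}

One may hope to stop the growth by correcting the prices along the way. A \emph{price rule} chooses the prices of stage $t$ as an arbitrary, possibly random, function of $\B$, $\hat\nu$, and the costs and decisions of the stages before $t$. The decision then minimizes the price-adjusted cost over $\Q^t$, as in ODDO. This covers dual gradient updates, and also predicting and re-solving the remaining problem after each stage.

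\begin{theorem}
Let $d\ge2$, $0<\alpha\le\beta$, and $T\ge3$.
\begin{enumerate}
\item[(a)] For all admissible costs, all predictions, and all $t\le T$, ODDO satisfies
\[
\sum_{s\le t}\|\hat x^s-x^{*s}\|_1\le\Gamma_t\,\eta .
\]
\item[(b)] There are an instance with admissible quadratic costs and a prediction with $\eta>0$ for which equality holds for all $t<T$.
\item[(c)] There is a distribution over instances with admissible quadratic costs, all with the same $\B$, $\hat\nu$, and $\eta>0$, on which the output $x$ of every price rule satisfies
\[
\mathbb{E}\sum_{s\le t}\|x^s-x^{*s}\|_1\ge\frac{\Gamma_t\,\eta}{1+1/\sqrt d}\qquad\text{for all }t<T .
\]
\end{enumerate}
\label{th_cond}
\end{theorem}

The number $\rho^2-1$ has the sign of $d(\kappa-1)^2-(\kappa+1)^2$. Therefore $\Gamma_t$ is bounded, linear, or exponential in $t$ according as $\kappa$ is below, at, or above $(\sqrt d+1)/(\sqrt d-1)$. In the last case, \eqref{eq_reg} shows that the expected regret in (c) is also exponentially larger than $\eta^2$.

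The third theorem concerns the original form of the guarantee.

\begin{theorem}
Let $\F$ be a family of admissible functions.
\begin{enumerate}
\item[(a)] If $\gamma=0$, then every instance over $\F$ with increasing costs and $0\le\nu^*\le\hat\nu$ satisfies $\hat x\le y$ and $\Reg(\hat x)\le U\le\tilde U$.
\item[(b)] If $\gamma>0$, then for every $K>0$ there are an instance over $\F$ with four stages, increasing costs, and $\nu^*>0$, and an under-prediction with one wrong multiplier, such that $\Reg(\hat x)>K(|U|+|\tilde U|)$.
\end{enumerate}
\label{th_orig}
\end{theorem}

The proofs rest on four lemmas. Lemma~\ref{lem_pot} tracks how much infeasibility one stage hands to the next. Lemmas~\ref{lem_dom} and~\ref{lem_cond} bound this amount in terms of $\gamma$ and $\rho$. Lemma~\ref{lem_cascade} turns a prescribed pattern of spillovers into an instance on which ODDO follows the pattern.

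\subsection{Upper bounds}

For $h\in\R^\N$ and $X\subseteq\N$, define
\[
\psi(h,X):=h(X)-h(\N\setminus X)+r(\N)-2r(X),\qquad\Psi(h):=\max_X\psi(h,X).
\]
This is the classical min--max expression for the $\ell_1$-distance from $h$ to $\B$ (see \cite{Fujishige}), but we need only the easy direction. For every $z\in\B$,
\begin{equation}
\psi(h,X)=(h-z)(X)-(h-z)(\N\setminus X)-2\big(r(X)-z(X)\big),
\label{eq_psi}
\end{equation}
so $\Psi(h)\le\|h-z\|_1$. Moreover $\Psi(h)\ge0$, since $\psi(h,\emptyset)+\psi(h,\N)=0$. We use the potential
\[
\Psi_t:=\Psi(h_t),\qquad h_t:=(\hat x^1,\dots,\hat x^t,y^{t+1},\dots,y^T).
\]
Note that $\Psi_0=\Psi(y)\le E$.

For the next three lemmas, fix a stage $t$ and write
\[
w:=\hat x^t-y^t,\qquad c:=\nabla L^t(\hat x^t),\qquad b:=\nabla L^t(y^t),\qquad q:=c-b .
\]
The point $y^t$ minimizes $L^t$ over a box that contains $\hat x^t$, so
\begin{equation}
b_iw_i\ge0\qquad\text{for all }i\in\N^t .
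\label{eq_box}
\end{equation}
A \emph{level partition} of $\N^t$ consists of sets $P^+=\{i\mid c_i\ge s\}$ and $P^-=\{i\mid c_i\le-s'\}$ with $s,s'>0$, and the remainder $P^0$. Any of the three may be empty. Its \emph{correction} is $\delta:=w(P^+)-w(P^-)$.

\begin{lemma}
Every level partition satisfies $\delta\le\Psi_{t-1}$ and $\Psi_t\le\Psi_{t-1}-\delta+\|w_{P^0}\|_1$.
\label{lem_pot}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app_pot}.
\end{proof}

\begin{lemma}
For an instance over $\F$, there is a number $m\ge0$ with $\|w\|_1\le(1+\gamma)m$ and $\Psi_t\le\Psi_{t-1}-(1-\gamma)m$.
\label{lem_dom}
\end{lemma}

\begin{proof}
The map $\nabla f^t$ is a diffeomorphism of $\R^{\N^t}$, and the Jacobian of its inverse is the inverse Hessian. Integrating this Jacobian along the segment from $\nabla f^t(y^t)$ to $\nabla f^t(\hat x^t)$ gives $w=\bar Gq$, where $\bar G$ is an average of inverse Hessians. Hence $\sum_{j\ne i}|\bar G_{ji}|\le\gamma\bar G_{ii}$ for all $i$. With $m:=\sum_i\bar G_{ii}|q_i|$, this gives $\|w\|_1\le(1+\gamma)m$.

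Put $s_i:=\sign q_i$ if $q_i\ne0$. If $q_i=0$, choose $s_i\in\{-1,1\}$ with $s_iw_i=-|w_i|$. Then
\[
\langle s,w\rangle=\sum_iq_i\sum_js_j\bar G_{ji}\ge(1-\gamma)m .
\]
Take the level partition given by the signs of $c$. We claim that $\delta-\|w_{P^0}\|_1\ge\langle s,w\rangle$, term by term. If $c_iq_i>0$, both terms equal $s_iw_i$. Otherwise it suffices to show that $s_iw_i=-|w_i|$. For $q_i=0$ this holds by choice. For $q_i\neq0$ we have $b_iq_i=c_iq_i-q_i^2<0$, so \eqref{eq_box} gives $q_iw_i\le0$. This proves the claim, and Lemma~\ref{lem_pot} completes the proof.
\end{proof}

\begin{lemma}
For admissible costs, there is a number $\delta$ with $0\le\delta\le\Psi_{t-1}$ such that $\|w\|_1\le(1+\rho)\delta$ and $\Psi_t\le\Psi_{t-1}-(1-\rho)\delta$.
\label{lem_cond}
\end{lemma}

\begin{proof}
If $w=0$, take $\delta=0$. Otherwise $q=\bar Hw\ne0$, where $\bar H$ is an average of Hessians. The matrix $(\bar H-\alpha I)(\beta I-\bar H)$ is positive semidefinite, which yields Kantorovich's inequality in the form
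\begin{equation}
(\alpha+\beta)\langle q,w\rangle\ge\|q\|_2^2+\alpha\beta\|w\|_2^2\ge2\sqrt{\alpha\beta}\,\|q\|_2\|w\|_2 .
\label{eq_kant}
\end{equation}

Consider the cone generated by the vectors $\one_{P^+}$ and $-\one_{P^-}$, over all level partitions, and the vectors $-b_ie_i$. It contains $q=c-b$. Let $z$ be the Euclidean projection of $w$ onto this cone, and let $v:=w-z$. Then $v\perp z$, and $v$ has a nonpositive inner product with every generator. In particular $\langle q,w\rangle\le\|q\|_2\|z\|_2$. Together with \eqref{eq_kant} and $\|w\|_2^2=\|z\|_2^2+\|v\|_2^2$, this gives
\begin{equation}
\|v\|_2\le\tau\|z\|_2 .
\label{eq_angle}
\end{equation}

Fix a representation $z=k-\sum_i\theta_ib_ie_i$, where $\theta\ge0$ and $k$ is a nonnegative combination of the first two kinds of generators. The vector $v$ is orthogonal to every generator with a positive coefficient. The level sets of each sign are nested. Hence $P^+:=\{k>0\}$, $P^-:=\{k<0\}$, and $P^0:=\{k=0\}$ form a level partition, and $v$ sums to zero on every set $\{k=s\}$ with $s\ne0$.

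If $\theta_ib_i=0$, then $z_i=k_i$. If $\theta_ib_i\ne0$, then $v_i=0$, so $z_i=w_i$ and $k_i=w_i+\theta_ib_i$. In that case \eqref{eq_box} gives $k_i\ne0$ and $k_iz_i\ge0$. Thus $z$ is nonnegative on $P^+$, nonpositive on $P^-$, and zero on $P^0$. Since $v(P^+)=v(P^-)=0$, the correction of this partition is $\delta=\|z\|_1$.

We next show that $\|v\|_1\le\rho\delta$. If $v$ has a zero entry, then $\|v\|_1\le\sqrt{d-1}\,\|v\|_2\le\rho\delta$ by \eqref{eq_angle}. If $v$ has no zero entry, then $z=k$, and every nonzero value of $k$ occurs at least twice, because $v$ sums to zero on the corresponding set. Then $\|z\|_2^2\le\|z\|_\infty\|z\|_1\le\delta^2/2$, and $\|v\|_1\le\tau\sqrt{d/2}\,\delta\le\rho\delta$ since $d\ge2$.

It follows that $\|w\|_1\le(1+\rho)\delta$ and $\|w_{P^0}\|_1=\|v_{P^0}\|_1\le\rho\delta$. Now apply Lemma~\ref{lem_pot}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th_family}]
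By \eqref{eq_reg} we have $R_T\le A_T$. Also $\|\hat x-x^*\|_1\le E+\|\hat x-y\|_1$. If $\gamma<1$, summing Lemma~\ref{lem_dom} over the stages gives
\begin{equation}
\|\hat x-y\|_1\le\frac{1+\gamma}{1-\gamma}\,\Psi(y),
\label{eq_sub}
\end{equation}
and $A_T\le2/(1-\gamma)$ follows from $\Psi(y)\le E$. If $\gamma=1$, Lemma~\ref{lem_dom} gives $\Psi_t\le E$ for all $t$. Then Lemma~\ref{lem_cond} gives $\|\hat x^t-y^t\|_1\le(1+\rho)E$ in every stage.

For arbitrary $\gamma$, let $\delta_t$ be the number from Lemma~\ref{lem_cond} and let $\Delta_t:=\delta_1+\dots+\delta_t$. Then $\delta_t\le\Psi_{t-1}\le E-(1-\rho)\Delta_{t-1}$, that is, $\Delta_t\le E+\rho\Delta_{t-1}$. Hence $\|\hat x-y\|_1\le(1+\rho)\Delta_T\le(\Gamma_{T+1}-1)E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_cond}(a)]
The point $x^{*1}$ lies in $\Q^1\subseteq\Cb^1$, so it minimizes $f^1-\langle\nu^{*1},\cdot\rangle$ over $\Q^1$. Applying \eqref{eq_lip} on $\Q^1,\Cb^2,\dots,\Cb^T$ gives $\Psi_1\le\|h_1-x^*\|_1\le\eta$. We start the preceding recursion at stage $2$. The sums $\Delta_t:=\delta_2+\dots+\delta_t$ satisfy $\Delta_1=0$ and $\Delta_t\le\eta+\rho\Delta_{t-1}$. Therefore
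\[
\sum_{s\le t}\|\hat x^s-x^{*s}\|_1\le\|h_1-x^*\|_1+(1+\rho)\Delta_t\le\Gamma_t\,\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_orig}(a)]
For separable costs, each entry of $x(\nu)$ is nondecreasing in its own price, so $y\ge x^*$. By \eqref{eq_sub},
\begin{equation}
\|y-\hat x\|_1\le\|y-x^*\|_1=y(\N)-r(\N)=(y-\hat x)(\N).
\label{eq_dominate}
\end{equation}
This forces $\hat x\le y$, and so $\Reg(\hat x)\le U$.

Let $z_i^*\le\hat z_i$ be the unconstrained minimizers for variable $i$ at the prices $\nu_i^*$ and $\hat\nu_i$. Its cost is nondecreasing on $[z_i^*,\hat z_i]$ because $\nu_i^*\ge0$. Either $x_i^*=y_i$ or $[x_i^*,y_i]\subseteq[z_i^*,\hat z_i]$. Summing over $i$ gives $U\le\tilde U$.
\end{proof}

\subsection{Lower bounds for a given cost function}

Fix an admissible function $\varphi$ on $\R^n$ and a point $a$, and let $H:=\nabla^2\varphi(a)$. In this subsection every stage has $n$ variables, and $x^\circ:=(a,\dots,a)$.

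\begin{definition}
A \emph{cascade} is a vector $u\in\R^\N$ together with a partition of its support into \emph{blocks} such that:
\begin{enumerate}
\item[(C1)] Every block $S$ satisfies $u(S)=0$ and has a \emph{closing} index, which lies in a strictly later stage than all its other indices. The other indices are called \emph{free}.
\item[(C2)] We have $u^1=e_j$ for some $j$, and the block $S_1$ of $(1,j)$ has just one more index, in stage $2$.
\item[(C3)] We have $(Hu^t)_i=0$ for every free index $(t,i)$ with $t\ge2$.
\end{enumerate}
A vector $p\in\R^\N$ is \emph{compatible} with the cascade if, for each block $S$, it has a constant value $\pi_S$ on the free indices and satisfies $(p_i-\pi_S)u_i\ge0$ at the closing index $i$.
\end{definition}

A cascade and a compatible vector define an instance. The box $\Cb$ has opposite corners $x^\circ$ and $x^\circ+u$. The base polyhedron is
\[
\B:=\{x\in\Cb\mid x(S)=x^\circ(S)\text{ for all blocks }S\},
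\]
which contains both corners. The cost $f^t$ is $\varphi$ plus the linear function that makes $\nabla f^t(a)=p^t$. On $\Cb$ we have
\begin{equation}
|\partial_if-p_i|\le\beta\|u\|_2\qquad\text{for all }i\in\N .
\label{eq_marg}
\end{equation}

\begin{lemma}
In this instance $x^*=x^\circ$, and $x(\nu^*)=x^*$ for every $\nu^*$ that equals $\pi_S$ on each block $S$. For $\hat\nu:=\nu^*+\varepsilon H_{jj}\one_{S_1}$ and $\varepsilon\downarrow0$,
\[
y=x^*+\varepsilon e_{(1,j)}+o(\varepsilon),\qquad
\hat x=x^*+\varepsilon u+o(\varepsilon),\qquad
\Reg(\hat x)=\varepsilon\langle p,u\rangle+o(\varepsilon).
\]
\label{lem_cascade}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app_cascade}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th_family}]
Take $\varphi\in\F$, a point $a$, and an index $k$. Let $g:=H^{-1}e_k/(H^{-1})_{kk}$ and $\gamma_0:=\|g\|_1-1$. Then $g_k=1$ and $(Hg)_i=0$ for $i\ne k$. The number $\gamma_0$ can be made arbitrarily close to $\gamma$.

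Spillovers of opposite signs must not cancel. We therefore maintain two \emph{open} blocks, possibly empty, one for positive and one for negative entries of $u$. Put $u^1:=e_1$ and place $(1,1)$ in the positive one. In each stage $t=2,\dots,T-1$, do the following.
\begin{enumerate}
\item Select an open block $S$ with the largest value $\delta_t:=|u(S)|$, and put $u^t:=-u(S)\,g$.
\item If $S$ is nonempty, close it with the index $(t,k)$ and replace it by an empty open block.
\item Add each other index of stage $t$ at which $u$ is nonzero to the open block of its sign.
\end{enumerate}
In stage $T$, close each nonempty open block with one index, and set the other entries of $u^T$ to zero. This is possible because both blocks can be nonempty only if $n\ge2$. The result is a cascade.

Let $\Delta_t:=\delta_2+\dots+\delta_t$. Before stage $t$, the values $|u(S)|$ of the two open blocks add up to $1-(1-\gamma_0)\Delta_{t-1}$, and $\delta_t$ is at least half of this. Hence $\Delta_t\ge\frac12+\frac{1+\gamma_0}2\Delta_{t-1}$, and
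\[
\|u\|_1\ge1+(1+\gamma_0)\Delta_{T-1}\ge\sum_{s=0}^{T-2}\Big(\frac{1+\gamma_0}2\Big)^s .
\]

Fix $p_0>\beta\|u\|_2$ and $M>0$. Put $p_i:=p_0+M$ if $u_i>0$ and $p_i:=p_0$ otherwise. This vector is compatible, and $\langle p,u\rangle=M\|u\|_1/2$. By \eqref{eq_marg}, the costs are increasing and $\Lambda\le M+2\beta\|u\|_2$.

The multipliers $\lambda^*:=-(p_0+M+1)$ and $\mu_S^*:=p_0+M+1-\pi_S\ge1$ for the blocks $S$ are optimal. The prediction of Lemma~\ref{lem_cascade} lowers only $\mu^*_{S_1}$, and it has $E=\varepsilon+o(\varepsilon)$. Letting $\varepsilon\downarrow0$ and then $M\to\infty$ gives $R_T\ge\|u\|_1$. Finally, let $\gamma_0\to\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_orig}(b)]
Since $\gamma>0$, there are $\varphi\in\F$, a point $a$, and indices $j\ne k$ with $\zeta:=-H_{jk}/H_{jj}\ne0$. The vector
\[
u^1:=e_j,\qquad u^2:=-(e_k+\zeta e_j),\qquad u^3:=\zeta(e_k+\zeta e_j),\qquad u^4:=-\zeta^2e_k
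\]
is a cascade with blocks $S_t:=\{(t,j),(t+1,k)\}$ for $t=1,2,3$. Fix $p_0>\beta\|u\|_2$ and $M>0$. Let $p$ equal $p_0+M$ at $(3,j)$ and $p_0$ elsewhere. This vector is compatible, and the costs are increasing.

Take $\lambda^*:=-(p_0+M)$ and multiplier $M$ for each of the tight sets $S_1$ and $\N\setminus(S_1\cup S_3)$. The resulting prices are $p_0+M$ on $S_3$ and $p_0$ elsewhere, so these multipliers are optimal. Lower $\mu^*_{S_1}$ by $\varepsilon H_{jj}$. Lemma~\ref{lem_cascade} gives
\[
\Reg(\hat x)=\varepsilon M\zeta^2+o(\varepsilon),\qquad U=\varepsilon p_0+o(\varepsilon).
\]
Only stages $1$ and $2$ contribute to $\tilde U$, and
\[
\tilde U=\varepsilon p_0H_{jj}\one^\top H^{-1}(e_j+e_k)+o(\varepsilon).
\]
The coefficients of $\varepsilon$ in $U$ and $\tilde U$ do not depend on $M$. It remains to choose $M$ large and then $\varepsilon$ small.
\end{proof}

\subsection{Lower bounds for price rules}

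\begin{proof}[Proof of Theorem~\ref{th_cond}(b) and (c)]
\emph{The Hessians.} Let $F:=\{2,\dots,d\}$, and let $\omega\in\R^F$ be the unit vector with equal positive entries. Put $v:=(1,\sqrt\kappa\,\omega)/\sqrt{\kappa+1}$ and
\[
H_{+1}:=\beta\big(I+(\kappa-1)vv^\top\big)^{-1}.
\]
This matrix has eigenvalues $\alpha$ and $\beta$, and $\beta H_{+1}^{-1}e_1=\frac{2\kappa}{\kappa+1}(1,\tau\omega)$. Let $H_{-1}$ arise from $H_{+1}$ by conjugation with $\operatorname{diag}(-1,1,\dots,1)$. The two matrices have the same spectrum and the same submatrix $H_{FF}$. With $g:=\tau\omega$, we have
\begin{equation}
\big(H_\sigma(1,\sigma g)\big)_F=0\quad\text{for }\sigma=\pm1,\qquad\qquad\one^\top g=\rho .
\label{eq_ext}
\end{equation}

\emph{The instances.} Stages $1,\dots,T-1$ have $d$ variables and stage $T$ has one. Call the indices $(t,1)$ with $t\ge2$ closing and all others free. For $t<T$, let $S_t$ consist of the free indices of stage $t$ and the index $(t+1,1)$. The base polyhedron is given by $x(S_t)=0$ for all $t<T$ and $|x_i|\le D:=2^T\Gamma_T$ for all free $i$.

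For signs $\sigma_1,\dots,\sigma_{T-1}\in\{-1,1\}$, put
\[
x^{*1}:=\frac{\sigma_1}d\one,\qquad x^{*2}:=-\sigma_1e_1,\qquad x^{*t}:=0\ \ (t\ge3),\qquad\nu^*:=\frac{\alpha\sigma_1}d\one_{S_1},
\]
and
\[
f^t(z):=\tfrac12(z-x^{*t})^\top H^t(z-x^{*t})+\langle\nu^{*t},z\rangle .
\]
Here $H^t:=H_{\sigma_t}$ for $1<t<T$, and $H^t:=\alpha I$ for $t\in\{1,T\}$. The function $\langle\nu^*,\cdot\rangle$ is constant on $\B$, so $x^*$ is optimal. The prices $\nu^*$ come from $\lambda$ and a multiplier for $S_1$ or its complement, so they are optimal too. The first cost is $f^1(z)=\frac\alpha2\|z\|_2^2+\frac\alpha{2d}$, which does not depend on the signs.

\emph{The error recursion.} Let $x$ be the output of a price rule. Put $z:=x-x^*$, and let $s_t$ be the sum of $z$ over the free indices of stage $t$. For $1<t<T$, feasibility forces $z^t_1=-s_{t-1}$. Let $\pi^t$ be the prices that the rule uses in stage $t$. If no free variable of this stage is at its bound, then $(H^tz^t)_F=\pi^t_F$. By \eqref{eq_ext}, this means that
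\begin{equation}
z^t_F=H_{FF}^{-1}\pi_F^t-\sigma_ts_{t-1}g,\qquad
s_t=\one^\top H_{FF}^{-1}\pi_F^t-\sigma_t\rho\,s_{t-1}.
\label{eq_rec}
\end{equation}

\emph{Part (b).} Take all signs equal to $1$. Let $\hat\nu^1:=0$ and $\hat\nu^t:=\nu^{*t}$ for $t\ge2$, so that $\eta=1$. ODDO chooses $\hat x^1=0$, so $\|z^1\|_1=|s_1|=1$. In the later stages $\pi^t_F=0$. The solution of \eqref{eq_rec} stays strictly within the bounds $\pm D$, so it is the one that ODDO chooses. It has $\|z^t\|_1=(1+\rho)\rho^{t-2}$ for $1<t<T$, which gives equality.

\emph{Part (c).} Choose the signs independently and uniformly, and let $\hat\nu:=0$. Then $\eta=1+1/\sqrt d$ for all signs. By conditioning on its random choices, we may assume that the rule is deterministic. Fix $t<T$.

Suppose that, for some sequence of signs, a free variable in one of the stages $2,\dots,t$ is at its bound. Its error is then $D$, so the expected error is at least $2^{-T}D\ge\Gamma_t$.

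Otherwise \eqref{eq_rec} holds in the stages $2,\dots,t$ for all signs. The decision $x^1$ does not depend on $\sigma_1$, so $\mathbb{E}\|z^1\|_1\ge\mathbb{E}|s_1|\ge1$. For $2\le k\le t$, both $\pi^k$ and $s_{k-1}$ are independent of $\sigma_k$. Averaging over $\sigma_k$ in \eqref{eq_rec} gives $\mathbb{E}|s_k|\ge\rho\,\mathbb{E}|s_{k-1}|$. Since $\|z^k\|_1\ge|s_{k-1}|+|s_k|$, we obtain $\mathbb{E}\|z^k\|_1\ge(1+\rho)\rho^{k-2}$. The expected error is again at least $\Gamma_t=\Gamma_t\eta/(1+1/\sqrt d)$.
\end{proof}

\section{Evaluation of the criterion}
\label{sec_eval}

For a quadratic stage cost, computing $\gamma$ takes one matrix inversion. We do this for two couplings of the net loads $z_1,\dots,z_d$ within a stage. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Coupling & Spillover ratio $\gamma$ & $\gamma<1$ if and only if\\
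\midrule
Ramping, $d=2$ & $\frac{\theta}{1+\theta}$ & always\\
Ramping, $d=3$ & $\frac{2\theta}{1+\theta}$ & $\theta<1$\\
Ramping, $d=4$ & $\frac{\theta}{1+\theta}+\frac{\theta(1+2\theta)}{1+3\theta+\theta^2}$ & $2\theta^3+2\theta^2-2\theta<1$ (threshold $\theta\approx0.855$)\\
Shared load & $\frac{(d-1)|\theta|}{1+(d-1)\theta}$ & $\theta>-\frac1{2(d-1)}$\\
\bottomrule
\end{tabular}
\caption{Spillover ratios of quadratic stage costs.}
\label{tab}
\end{table}

\subsection{Ramping penalties}

Consider the cost $\sum_iz_i^2+\theta\sum_i(z_{i+1}-z_i)^2$ with $\theta\ge0$. With two slots per stage, the amplification is at most $2(1+\theta)$ for every horizon. With four slots per stage, equal weights on load and ramping already put the cost in the exponential regime of Theorem~\ref{th_family}. Section~\ref{sec_toy} shows that for $\theta=3$ a single battery suffices to produce the instability.

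\subsection{Shared load and phase unbalance}

Consider $\sum_iz_i^2+\theta(\sum_iz_i)^2$ with $\theta>-1/d$. For $\theta\ge0$, it models devices that share a transformer. The best horizon-independent constant is then $2(1+(d-1)\theta)$. It is finite however large the condition number $1+d\theta$ is, so the criterion $\gamma<1$ is strictly finer than the threshold of Theorem~\ref{th_cond}.

Negative values of $\theta$ arise, after scaling, from a penalty on the differences between the $z_i$, such as the unbalance between three phases. For $d=3$, the worst-case amplification is linear at $\theta=-1/4$ and exponential for $-1/3<\theta<-1/4$.

\section{Discussion}
\label{sec_disc}

\subsection{Coordinatewise repair}

Theorem~\ref{th_cond}(c) shows that learning better prices does not remove the instability. It can be removed by preventing a stage from re-optimizing around a forced variable. Define \emph{clipped ODDO} as follows. In stage $t$, compute $y^t$. Then fix the variables of the stage one at a time, each at the value closest to $y_i$ that still admits a feasible completion.

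\begin{corollary}
For all admissible costs and all predictions, the output $x$ of clipped ODDO satisfies $\|x-x^*\|_1\le2E$. If the costs are increasing and $y\ge x^*$, then also $\Reg(x)\le U$.
\label{cor_clip}
\end{corollary}

\begin{proof}
Clipped ODDO coincides with ODDO on an auxiliary instance with scalar stages, costs $\frac\alpha2(x_i-y_i)^2$, and predicted prices $0$. The Lagrangian solution of that instance is $y$. Thus \eqref{eq_sub} with $\gamma=0$ gives $\|x-y\|_1\le\Psi(y)\le E$. If $y\ge x^*$, the argument in \eqref{eq_dominate} gives $x\le y$.
\end{proof}

In the example of Section~\ref{sec_toy}, the vector $y-x^*$ equals $\varepsilon\one$ in the first stage and zero elsewhere. Clipping therefore reduces the regret from at least $T-5\ln(1/\varepsilon)$ to at most $124\varepsilon$. Corollary~\ref{cor_clip} also shows that the exponential lower bounds cannot be extended from price rules to all online algorithms.

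\subsection{Scope of the results}

The upper bounds use bounded Hessians, whereas \cite{ODDO} assumes only strict convexity and continuous differentiability. Our costs couple variables within a stage and remain additive across stages. The classification is a worst-case statement, so a particular feasible set may behave well even if $\gamma>1$. Finally, for a given family with $\gamma>1$ we have not determined the exact exponential growth rate. Theorem~\ref{th_family} places it between $(1+\gamma)/2$ and $\rho$.

\section{Conclusions}
\label{sec_concl}

Submodular constraints alone do not make ODDO robust once a stage has several interacting variables. For admissible costs, the bound of \cite{ODDO} extends exactly to the separable case. A horizon-independent amplification bound holds exactly when the spillover ratio is below one, that is, when the inverse Hessians are uniformly strictly diagonally dominant. Outside this range, one wrong multiplier can be amplified without bound as the horizon grows. Restoring feasibility one variable at a time avoids this.

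\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem_pot}}
\label{app_pot}

\begin{proof}
We first construct two tight sets, by the exchange argument used in \cite[Appendix A]{ODDO}. Let $\N^{\ge t}$ be the set of indices in the stages $t,\dots,T$, and extend $c$ by zero to the stages after $t$.

Let $i,j\in\N^{\ge t}$ with $c_i<c_j$. For small $\varepsilon>0$, the vector $\hat x+\varepsilon(e_i-e_j)$ agrees with $\hat x$ before stage $t$ and has a smaller value of $L^t$. By the choice of $\hat x^t$, it does not lie in $\B$. Hence some set $X_{ij}$ that is tight at $\hat x$ contains $i$ and not $j$.

Now let $W\subseteq\N^{\ge t}$ be such that $c_i<c_j$ for all $i\in W$ and $j\in\N^{\ge t}\setminus W$. The set
\[
\bigcup_{i\in W}\ \bigcap_{j\in\N^{\ge t}\setminus W}X_{ij}
\]
is tight at $\hat x$ and meets $\N^{\ge t}$ exactly in $W$. Here an empty intersection is $\N$. Applying this to $W=P^-$ and $W=\N^{\ge t}\setminus P^+$ gives tight sets $S$ and $Z$ with
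\[
S\cap\N^{\ge t}=P^-,\qquad Z\cap\N^{\ge t}=\N^{\ge t}\setminus P^+ .
\]

Let $\sigma$ be the sum of the entries of $y-\hat x$ over the stages after $t$. Equation~\eqref{eq_psi} with $z=\hat x$ gives
\[
\psi(h_{t-1},S)=\delta+w(P^0)-\sigma,\qquad\psi(h_{t-1},Z)=\delta-w(P^0)+\sigma .
\]
Averaging these two values proves $\delta\le\Psi_{t-1}$.

For the second inequality, abbreviate $\psi(X):=\psi(h_t,X)$. This function is supermodular. If $X$ contains no index after stage $t$, then \eqref{eq_psi} gives $\psi(X)\le-\sigma=\psi(S)$. If $X$ contains all indices after stage $t$, it gives $\psi(X)\le\sigma=\psi(Z)$. Therefore, for every $X$,
\begin{align*}
\psi(X\cup S)&\ge\psi(X)+\psi(S)-\psi(X\cap S)\ge\psi(X),\\
\psi(X\cap Z)&\ge\psi(X)+\psi(Z)-\psi(X\cup Z)\ge\psi(X).
\end{align*}
So if $X$ maximizes $\psi$, then so does $Y:=(X\cup S)\cap Z$. This set contains $P^-$ and is disjoint from $P^+$. Since $h_t-h_{t-1}$ equals $w$ on $\N^t$ and zero elsewhere,
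\[
\Psi_t-\Psi_{t-1}\le\psi(h_t,Y)-\psi(h_{t-1},Y)=w(\N^t\cap Y)-w(\N^t\setminus Y)\le-\delta+\|w_{P^0}\|_1 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem_cascade}}
\label{app_cascade}

\begin{proof}
By compatibility, $(p_i-\nu_i^*)u_i\ge0$ for all $i$. Hence $x^\circ$ minimizes $f-\langle\nu^*,\cdot\rangle$ over $\Cb$. Since $\langle\nu^*,\cdot\rangle$ is constant on $\B$, it follows that $x^*=x^\circ$.

The prediction raises two prices. At the closing index of $S_1$ we have $u_i=-1$, so the inequality $(p_i-\hat\nu_i)u_i\ge0$ remains true there. Thus $y^t=a$ for all $t\ge2$. In stage $1$, both $\Cb^1$ and $\Q^1$ are the segment from $a$ to $a+e_j$. For small $\varepsilon$ we get $\hat x^1=y^1=a+se_j$, where $\partial_j\varphi(a+se_j)-\partial_j\varphi(a)=\varepsilon H_{jj}$. Hence $s=\varepsilon+o(\varepsilon)$.

We show by induction that $\hat x^t=a+\varepsilon u^t+o(\varepsilon)$. Let $t\ge2$, and let $J$ be the set of free indices of stage $t$. Every other variable of this stage is determined by feasibility. It equals $a_i$ if it is outside the support of $u$. If it is closing, it equals $a_i+\varepsilon u_i^t+o(\varepsilon)$ by (C1) and the induction hypothesis.

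Fix these variables and minimize $L^t$ over the variables in $J$ without constraints. We have $\nabla_JL^t(a)=0$, because $\hat\nu^t$ and $p^t$ agree on $J$. By the implicit function theorem, the minimizer is a continuously differentiable function of the fixed variables, with derivative $-H_{JJ}^{-1}H_{J,\N^t\setminus J}$ at $a$. By (C3), it equals $a_J+\varepsilon u^t_J+o(\varepsilon)$.

This decision has a feasible completion. Set all later free variables to $x_i^\circ+\varepsilon u_i$, keep the variables outside the support at $x_i^\circ$, and let the block equations determine the later closing variables. Every variable in the support of $u$ is then $x_i^\circ+\varepsilon u_i+o(\varepsilon)$, which lies between $x_i^\circ$ and $x_i^\circ+u_i$ for small $\varepsilon$. Hence the decision belongs to $\Q^t$, and it is the one that ODDO chooses. This completes the induction. The expansion of the regret follows from $\nabla f(x^*)=p$.
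\end{proof}

\end{document}
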